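# Strict Differentiability of Iterated Min-Max Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v(w)$ be obtained by alternately minimizing and maximizing a $C^k$ function $f(w,x_1,\dots,x_N)$ over closed manifolds of dimensions $m_1,\dots,m_N$, and let $\Pi=(m_1+1)\cdots(m_N+1)$. If $k\ge 3\Pi$, then $v$ is strictly differentiable on a generic set when the parameter space is Asplund, and almost everywhere when it is finite dimensional. The second conclusion can fail for every $k<\Pi/48$, provided $(m_1+1)\cdots(m_{N-1}+1)>12$. In particular, with $N\ge5$ scalar moves it requires a number of derivatives of order $2^N$. For two rounds, with an arbitrary inner index set and equi-Lipschitzian derivatives, both conclusions hold if the outer manifold has dimension at most two. From dimension three on, every Lipschitzian function on $[0,1]$ is such a value.

*Keywords:* strict differentiability, generic, min-max, value function, Sard theorem.

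## 1 Introduction

One minimization does little harm to differentiability. Extending work of Ekeland and Lebourg [7], Penot [13] showed that, under equicontinuity and boundedness assumptions on the derivatives, the infimum of a family of differentiable functions on an Asplund space is strictly differentiable on a generic set. The index set plays no role there. Games and multilevel programs, which are among the motivations of [13], lead instead to functions of the form

$$v(w):=\min_{x_1\in X_1}\ \max_{x_2\in X_2}\ \min_{x_3\in X_3}\cdots\ f(w,x_1,\dots,x_N). \tag{1.1}$$

Such a function has no one-sided regularity as soon as $N\ge2$. The usual sensitivity theory provides subdifferential estimates or, under additional assumptions, directional derivatives (e.g., [8], [9], [11]).

Our aim is to find how smooth the payoff $f$ must be for $v$ to be strictly differentiable at most points, when no convexity, uniqueness or nondegeneracy is assumed. Let the $X_i$ be closed manifolds of dimensions $m_i\ge1$ and set

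$$\Pi:=(m_1+1)\cdots(m_N+1).$$

We show that if $f$ is of class $C^k$ with $k\ge3\Pi$, then $v$ is strictly differentiable generically in Asplund spaces and almost everywhere in finite dimensions (Theorem 3.2).

Our main result is that this product is the true order of magnitude for the almost everywhere statement. Let $\kappa$ be the least $k\ge1$ for which that statement holds for all $C^k$ payoffs with one real parameter. Then

$$\Pi/48\le\kappa\le3\Pi\qquad\text{whenever }\ \Pi/(m_N+1)>12 \tag{1.2}$$

(Corollary 4.7). The proviso is automatic for $N\ge5$. Whereas the hypothesis of the Morse-Sard theorem is linear in the number of variables, here each additional round multiplies the required smoothness.

Some proviso is necessary. For two rounds and $m_1\le2$, equi-Lipschitzian derivatives suffice, even when $X_2$ is an arbitrary set and the supremum is not attained (Theorem 5.2). For $m_1\ge3$, every Lipschitzian function on $[0,1]$ occurs in that setting (Theorem 5.3). Thus the genericity theorem of [13] survives a further minimization over a curve or a surface, but not over a manifold of higher dimension.

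The lower bound in (1.2) concerns measure. For category we have only the counterexamples of Section 5, and we do not know whether the product is the right order there.

The upper bound combines Carathéodory's theorem with Sard's theorem [15]. This combination was used by Barbet, Dambrine, Daniilidis and Rifford [1] for the Clarke critical values of selections of smooth families; see also [18] for maxima of smooth families. The passage from lines to generic points follows Borwein and Moors [4] and Zajíček [19].

The lower bound uses flat maps of the kind constructed by Whitney [17] and Kaufman [10]. It also borrows a device from the complexity theory of quantifier elimination [6], [16]: letting the opponent choose which of several conditions is checked allows variables to be reused. The product $\Pi$ is familiar in that theory as an exponent in upper bounds [2]. By itself the device gains a factor only at every second round. Lemma 4.4 is what enables us to gain the full factor $m_i+1$ at each intermediate round.

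Section 2 gathers the tools. Section 3 contains the positive result and Section 4 the lower bound. Section 5 is devoted to two rounds.

Throughout, $W_0$ is an open subset of a Banach space $W$. A closed manifold is a compact $C^\infty$ manifold without boundary. A function $v$ is *strictly differentiable* at $u$ if, for some $\xi\in W^*$,

$$v(w)-v(w')-\xi(w-w')=o(\|w-w'\|)\qquad\text{as } w,w'\to u.$$

A set is *generic* if it contains a dense $G_\delta$. We write $v^\circ(w;e)$ and $\partial v(w)$ for the Clarke derivative and subdifferential, and use their elementary properties [5] freely. We set $Q^m:=[0,1]^m$ and $a_+:=\max(a,0)$, and $d$ denotes the distance between points or sets.

## 2 Preliminaries

Let $X$ be a closed manifold and let $h$ be locally Lipschitzian on $W_0\times X$. Let $p(w)$ be either the minimum or the maximum of $h(w,\cdot)$, and let $S(w)$ be the set where it is attained. Then $p$ is locally Lipschitzian, and the set

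$$\Xi(w):=\{\xi\in W^*:\ (\xi,0)\in\partial h(w,x)\text{ for some }x\in S(w)\}$$

is weak$^*$ compact. The following form of a classical estimate [5], [9] will be convenient.

**Lemma 2.1** *Let $w\in W_0$ and $e\in W$.*

(a) *If $t\mapsto p(w+te)$ has derivative $\tau$ at $0$, then for each $x\in S(w)$ there is $(\xi,0)\in\partial h(w,x)$ with $\xi(e)=\tau$.*

(b) *There is $\xi\in\Xi(w)$ with $\xi(e)=p^\circ(w;e)$.*

**Proof** Changing signs, we may suppose $p$ is a minimum. In the situation of (a), working in a chart, we have for $s\to0_+$

$$h(w+ste,x+sy)-h(w,x)\ge p(w+ste)-p(w)=s\tau t+o(s).$$

Thus the linear form $(te,y)\mapsto\tau t$ is majorized by $h^\circ((w,x);\cdot)$, and the Hahn-Banach theorem gives (a).

Difference quotients of $p$ in the direction $e$ are averages of derivatives in that direction. Hence there are $w_n\to w$ at which these derivatives exist and tend to $p^\circ(w;e)$. Apply (a) at points $x_n\in S(w_n)$, which may be supposed to converge, and take a weak$^*$ cluster point. ■

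We say that a locally Lipschitzian function $v$ on $W_0$ has *property* (S) if, for all $u,e\in W$, the set $\{\xi(e):\xi\in\partial v(u+te)\}$ is a singleton for almost every $t$ such that $u+te\in W_0$. The next lemma is essentially known [4], [19].

**Lemma 2.2** *Suppose $v$ has property* (S). *If $W$ is finite dimensional, $v$ is strictly differentiable almost everywhere. If $W$ is an Asplund space, $v$ is strictly differentiable on a generic subset of $W_0$.*

**Proof** In finite dimensions, Fubini's theorem applied in the directions of a basis shows that $\partial v$ is almost everywhere a singleton. This gives the first assertion.

Let $W$ be Asplund and let $U$ be a nonempty open set on which $v$ is Lipschitzian. Given $n$, the bounded set $\partial v(U)$ has a nonempty slice $\{\xi\in\partial v(U):\xi(e)>\alpha\}$ of diameter less than $1/n$ [14, Theorem 2.32]. Then $v^\circ(w;e)>\alpha$ for some $w\in U$. Hence, on some segment of $U$ parallel to $e$, the derivative of $v$ in the direction $e$ exceeds $\alpha$ on a set of positive measure.

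By (S), we have $v^\circ(w';-e)<-\alpha$ at some point $w'$ of this set. This inequality persists on an open neighborhood $U'\subset U$ of $w'$, so that $\partial v(U')$ lies in the slice.

Therefore the union of the open sets $U'$ with $\operatorname{diam}\partial v(U')<1/n$ is dense. By Lebourg's mean value theorem, $v$ is strictly differentiable at the points which belong to these unions for all $n$. ■

The last tool converts a small index set into a smooth one, in the manner of [10], [17]. A compact metric space $\Gamma$ is said to have *exponent* $\gamma$ if there is $C$ such that, for $0<r\le R$, every subset of diameter at most $R$ can be covered by at most $C(R/r)^\gamma$ sets of diameter at most $r$.

**Lemma 2.3** *Suppose $\Gamma$ has exponent $\gamma$ and $\gamma k<l$. For every Lipschitzian map $a$ from $\Gamma$ into a finite dimensional normed space, there is a $C^k$ map $b$ on $Q^l$ such that*

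$$a(\Gamma)\subset b(Q^l)\subset\operatorname{co}a(\Gamma),\qquad \|b\|_{C^k}\le C'(\|a\|_\infty+\operatorname{Lip}a),$$

*where $C'$ does not depend on $a$.*

**Proof** For $\delta>0$ small enough, $M:=\lceil(C\delta^{-\gamma})^{1/l}\rceil$ satisfies $\delta(2M)^k<1$. Consider finite words $\tau$ in an alphabet of $M^l$ letters. Allowing repetitions, we can find nonempty closed sets $\Gamma_\tau$ of diameter at most $\delta^{|\tau|}\operatorname{diam}\Gamma$ such that $\Gamma_\varnothing=\Gamma$ and each $\Gamma_\tau$ is the union of its immediate successors. Pick $a_\tau\in a(\Gamma_\tau)$.

Set $Q_\varnothing:=Q^l$. To obtain the successors of $Q_\tau$, divide it into $M^l$ equal cubes and shrink each of them by one half about its center. For $\tau\ne\varnothing$, take a smooth function $\chi_\tau$ with values in $[0,1]$, equal to $1$ on $Q_\tau$ and supported in the interior of the doubled cube, with $C^k$ norm $O((2M)^{k|\tau|})$. Denoting by $\tau^-$ the predecessor of $\tau$, put

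$$b:=a_\varnothing+\sum_{\tau\neq\varnothing}(a_\tau-a_{\tau^-})\chi_\tau .$$

Words of equal length give disjoint supports, so the series converges geometrically in $C^k$, with the stated bound. Each value of a partial sum lies on a segment $[a_{\tau^-},a_\tau]$. Finally, any point $z\in\Gamma$ lies in all the sets $\Gamma_\tau$ of some infinite branch, and $b$ takes the value $a(z)$ at the common point of the corresponding cubes. ■

## 3 Genericity Results

Let $X_1,\dots,X_N$ be closed manifolds of dimensions $m_i\geq1$, and let $f$ be of class $C^k$ on $W_0\times X_1\times\dots\times X_N$, with $k\ge1$. Set $v_N:=f$. Let $v_{i-1}$ be the minimum (for odd $i$) or the maximum (for even $i$) of $v_i$ with respect to $x_i$. These functions are locally Lipschitzian and $v_0=v$.

We first describe the subgradients of $v$ through the critical points of a single smooth function.

**Proposition 3.1** *There are a second countable manifold $Z$ of dimension*

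$$D=(m_N+2)(m_1+1)\cdots(m_{N-1}+1)-2$$

*and a $C^k$ function $F$ on $W_0\times Z$ such that, for all $w\in W_0$, $e\in W$ and $\xi\in\partial v(w)$,*

$$\xi(e)\in\operatorname{co}\{D_wF(w,z)e:\ D_zF(w,z)=0,\ F(w,z)=v(w)\}.$$

**Proof** For $P=(w,x_1,\dots,x_i)$, let $E_i:=\mathbb Re\times T_{x_1}X_1\times\dots\times T_{x_i}X_i$. By downward induction we construct manifolds $Z_i$ and $C^k$ functions $F_i(P,z)$, independent of $e$, such that

$$\partial v_i(P)|_{E_i}\subset\operatorname{co}\mathcal G_i(P), \tag{3.1}$$

where

$$\mathcal G_i(P):=\{D_PF_i(P,z)|_{E_i}:\ D_zF_i(P,z)=0,\ F_i(P,z)=v_i(P)\}.$$

By Lemma 2.1(b) and separation in finite dimensions, $\partial v_{i-1}(P)|_{E_{i-1}}$ lies in the convex hull of the compact set $\Xi(P)|_{E_{i-1}}$, where $\Xi$ is formed with $h=v_i$. For $i=N$, this shows that we may take $Z_{N-1}:=X_N$ and $F_{N-1}:=f$.

Suppose $F_i$ has been constructed, and write $m=m_i$. Let $\Lambda$ be the affine hyperplane $\sum\lambda_j=1$ of $\mathbb R^{m+1}$, and set

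$$Z_{i-1}:=X_i\times\Lambda\times Z_i^{m+1},\qquad F_{i-1}(P,x,\lambda,z_0,\dots,z_m):=\sum_{j=0}^m\lambda_jF_i(P,x,z_j).$$

Let $\xi\in\Xi(P)|_{E_{i-1}}$. By (3.1), for some optimal $x$ the form $(\xi,0)$ is a finite convex combination of elements $(\xi_j,\eta_j)$ of $\mathcal G_i(P,x)$.

The weights satisfying $\lambda_j\ge0$, $\sum\lambda_j=1$ and $\sum\lambda_j\eta_j=0$ form a polytope, whose vertices have at most $m+1$ nonzero entries. Each vertex, padded with zero weights if necessary, thus gives a point of $Z_{i-1}$. This point is critical for $F_{i-1}(P,\cdot)$:

- in $x$, because $\sum\lambda_j\eta_j=0$;
- in each $z_j$, by the definition of $\mathcal G_i$;
- in $\lambda$, because all the values $F_i(P,x,z_j)$ equal $v_i(P,x)=v_{i-1}(P)$.

Hence $\xi\in\operatorname{co}\mathcal G_{i-1}(P)$, which completes the induction. The formula for $D$ follows from $\dim Z_{i-1}+2=(m_i+1)(\dim Z_i+2)$. ■

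**Theorem 3.2** *If $k\ge3\Pi$, the function $v$ given by* (1.1) *has property* (S). *It is therefore strictly differentiable on a generic subset of $W_0$ when $W$ is Asplund, and almost everywhere when $W$ is finite dimensional.*

**Proof** Fix $u,e\in W$ and set

$$\Phi(t,z,z'):=F(u+te,z)-F(u+te,z').$$

The set where $\Phi=0$ and $\partial_t\Phi\ne0$ is covered by countably many graphs $t=g(z,z')$ given by the implicit function theorem. Each $g$ is a $C^k$ function of $2D$ variables. Sard's theorem [15] asserts that the critical values of a real $C^k$ function of at most $k$ variables form a null set. It applies here, since $2D\le3\Pi$.

Suppose two elements of $\partial v(u+te)$ differ on $e$. Proposition 3.1 provides critical points $z,z'$ of $F(u+te,\cdot)$ at which $\Phi=0$ and $\partial_t\Phi\neq0$. Then $t$ is a critical value of one of the functions $g$. This proves (S), and Lemma 2.2 gives the rest. ■

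**Remark** The proof also yields an envelope formula. For instance, let $N=2$ and $\dim W<\infty$. For almost every $w$,

$$Dv(w)=\sum_{j=0}^{m_1}\lambda_jD_wf(w,x,y_j)$$

for *every* optimal $x$, all optimal replies $y_j$ to $x$, and all convex weights with $\sum\lambda_jD_xf(w,x,y_j)=0$.

## 4 Optimality of the Order of Smoothness

We shall construct games with bounded $C^k$ norms whose values have a corner at each point of an arbitrarily fine grid. The grid is an algebraic sum of $G$ thin sets. The last two rounds handle a few of these sets, and each earlier round multiplies the number that can be handled.

Every closed $m$-manifold can be mapped smoothly onto $Q^m$, so it suffices to let the moves range over cubes. A payoff of *format* $(m_1,\dots,m_N)$ on a compact interval $T$ is an element of $C^k(T\times Q^{m_1}\times\dots\times Q^{m_N})$. Its *min-value* is given by (1.1). Its *max-value* is obtained by exchanging min and max, so the max-value of $-f$ is the opposite of the min-value of $f$.

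Fix an integer $G\ge3$, and set $B:=2^G$ and $\varepsilon_n:=B^{-n}$. For a nonempty set $P\subset\{0,\dots,G-1\}$ and $n\ge0$, put

$$D_P:=\Big\{\sum_{i\in P}\sigma_i2^i:\ \sigma_i\in\{0,1\}\Big\},\qquad A_n(P):=\Big\{\sum_{j=1}^nc_j\varepsilon_j:\ c_j\in D_P\Big\}.$$

For disjoint $P,P'$ one has $A_n(P\cup P')=A_n(P)+A_n(P')$. For the full set $P$, $A_n(P)$ is the grid $\varepsilon_n\mathbb Z\cap[0,1)$.

**Definition 4.1** The set $P$ is *min-recognizable* in a given format if, for each compact interval $T$, there are $r>0$ and a $C^k$-bounded sequence of payoffs of that format whose min-values $\varphi_n$ satisfy

$$\min(\varphi_n(t),r\varepsilon_n)=\min\big(d(t,A_n(P)),r\varepsilon_n\big)\qquad\forall t\in T,\ n\ge0. \tag{4.1}$$

*Max-recognizable* sets are defined in the same way with max-values.

We fix disjoint intervals $I_\nu\subset[0,1]$ of length $1/(2\nu^2)$, for $\nu\geq1$. By rescaling two fixed functions, we get smooth maps $\chi_\nu,\psi_\nu:\mathbb R\to[0,1]$ with $C^k$ norms $O(\nu^{2k})$ and the following properties. The function $\chi_\nu$ is supported in the interior of $I_\nu$ and equals $1$ on its middle third. The function $\psi_\nu$ maps this middle third onto $[0,1]$.

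**Lemma 4.2** *Let $f_1,\dots,f_q$ be payoffs of the same format, with max-values $\varphi_1,\dots,\varphi_q$. Then $\max(0,\varphi_1,\dots,\varphi_q)$ is the max-value of a payoff of that format whose norm is at most $C\max_\nu\nu^{2k}\|f_\nu\|_{C^k}$, with $C$ independent of $q$.*

**Proof** Let $s$ be one coordinate of the first move and let $x$ stand for all the other coordinates of the moves. Take the payoff

$$\sum_\nu\chi_\nu(s)f_\nu(t,\psi_\nu(s),x).$$

For each $s$ at most one term is nonzero, and the factor $\chi_\nu(s)\in[0,1]$ commutes with the remaining optimizations. ■

We begin with the last two rounds.

**Lemma 4.3** *If $k<Gl/2$ and $2|P|-1\le m$, then $P$ is min-recognizable in the format $(m,l)$.*

**Proof** Let $\lambda:=B^{-1/2}<1/2$. Let $K\subset[0,1]$ be the Cantor set of the points $x=(1-\lambda)\sum_{j\ge1}\sigma_j\lambda^{j-1}$ with $\sigma_j\in\{0,1\}$. For $i\in P$, set

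$$\alpha_n^i(x):=2^i\sum_{j=1}^n\sigma_j\varepsilon_j,$$

so that $\alpha_n^i(K)=A_n(\{i\})$. If the digits of $x,x'\in K$ first differ at place $j$, then $|x-x'|\ge(1-2\lambda)\lambda^{j-1}$ and $|\alpha_n^i(x)-\alpha_n^i(x')|\le\lambda^{2(j-1)}$. Hence, with $L:=(1-2\lambda)^{-2}$,

$$|\alpha_n^i(x)-\alpha_n^i(x')|\le L|x-x'|^2. \tag{4.2}$$

Let $\Gamma$ be the compact set of pairs $(p,q)$ such that $p\in K$ and either $q=p$, or $q$ is the midpoint of a bounded gap of $K$ having $p$ as an endpoint. Define

$$h_n^i(a,x):=\max_{(p,q)\in\Gamma,\ \theta=\pm1}\big[\theta(a-\alpha_n^i(p))-2L(x-p)(x-q)\big]. \tag{4.3}$$

Each $x\in[0,1]$ lies between $p$ and $q$ for some $(p,q)\in\Gamma$. Therefore $h_n^i(a,x)\ge d(a,A_n(\{i\}))$. If $x\in K$, then $(x-p)(x-q)\ge(x-p)^2/2$ for all $(p,q)\in\Gamma$, and (4.2) gives $h_n^i(a,x)=|a-\alpha_n^i(x)|$. Thus

$$\min_{x\in[0,1]}h_n^i(a,x)=d(a,A_n(\{i\})).$$

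Let the first player choose $x_i\in[0,1]$ and $a_i$ for $i\in P$, subject to $\sum a_i=t$. We let $|P|-1$ of the $a_i$ range over a large interval, the last one being determined by $t$. This takes $2|P|-1$ variables. By the triangle inequality, with equality when the error is split evenly,

$$|P|\ \min_{a,x}\ \max_{i\in P}h_n^i(a_i,x_i)=d(t,A_n(P)). \tag{4.4}$$

It remains to realize the maximum over $(i,\theta,p,q)$ as a maximum over $Q^l$. The pairs of $\Gamma$ whose first entry lies in a given interval of generation $j$ of $K$ form a copy of $\Gamma$ scaled by $\lambda^j$, together with at most two points. They are therefore covered by $O(2^s)$ sets of diameter $O(\lambda^{j+s})$, for any $s\ge0$. It follows that $\Gamma$, and hence $P\times\{\pm1\}\times\Gamma$, has exponent $\log2/\log(1/\lambda)=2/G$.

The brackets in (4.3) are polynomials of degree two in $t$ and the first move. By (4.2), their coefficients are bounded and Lipschitzian functions of $(i,\theta,p,q)$, uniformly in $n$. Adding convex combinations to a family of polynomials does not change its pointwise maximum. Since $2k/G<l$, Lemma 2.3 provides the required payoffs. ■

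To continue, we need the same values when the maximizer moves first. A change of sign turns valleys into peaks. We shall fill the complement of $A_n(P)$ with translates of these peaks, taken from all the scales $j\le n$.

**Lemma 4.4** *If $P$ is min-recognizable in some format, it is max-recognizable in the same format.*

**Proof** Write $A_n=A_n(P)$. We may suppose $T\supset[-1,1]$. Let $r$ and $(\varphi_j)$ be given by Definition 4.1 for the interval $T-T$.

Suppose first that $P$ is not the full set. Then $\tau:=\max D_P/(B-1)<1$. Set

$$\theta:=(1-\tau)/2,\qquad\rho:=\min(r,\theta/B),\qquad J_0:=T,\qquad J_j:=\varepsilon_j[-\theta,\tau+\theta]\quad(j\ge1).$$

For $j\le n$ we have $A_j\subset\varepsilon_j\mathbb Z$ and $A_n=A_j+R_{j,n}$ with $R_{j,n}\subset[0,\tau\varepsilon_j]$. It follows that $A_j+J_j$ contains the $\theta\varepsilon_j$-neighborhood of $A_n$. Moreover,

$$d(A_j+s,A_n)\ge\min\big(d(s,R_{j,n}),\theta\varepsilon_j\big)\qquad\forall s\in J_j. \tag{4.5}$$

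Indeed, for distinct $a,a'\in A_j$, the sets $a+J_j$ and $a'+R_{j,n}$ are at distance at least $\theta\varepsilon_j$; and $A_0=\{0\}$.

Fix $n$. For $j\le n$, let

$$S_j:=\{s\in J_j:\ d(A_j+s,A_n)\ge\rho\varepsilon_j\}.$$

Choose a $\rho\varepsilon_j/2$-net $S_j'\subset S_j$ with at most $K_0$ elements, where $K_0$ is independent of $j$ and $n$. We may require $\pm\rho\varepsilon_n\in S_n'$. Define

$$\Psi_n(t):=\max_{j\le n,\ s\in S_j'}\ \frac{\varepsilon_n}{\varepsilon_j}\big(\rho\varepsilon_j-\varphi_j(t-s)\big)_+ . \tag{4.6}$$

Before its positive part is taken, the term $(j,s)$ is the max-value of a payoff of norm $O(B^{j-n})$. List the terms by decreasing $j$. Then $(j,s)$ has rank at most $K_0(n-j+1)$. By Lemma 4.2, $\Psi_n$ is the max-value of a payoff whose norm is bounded independently of $n$.

By (4.1), we may replace $\varphi_j(t-s)$ by $d(t,A_j+s)$ in (4.6). The definition of $S_j$ then shows that $\Psi_n\le d(\cdot,A_n)$. The terms $(n,\pm\rho\varepsilon_n)$ give equality wherever $d(t,A_n)\le\rho\varepsilon_n$.

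Now let $t\in T$ satisfy $d(t,A_n)>\rho\varepsilon_n$. Take the largest $j\le n$ for which $t=a+s$ with $a\in A_j$ and $s\in J_j$; the index $j=0$ is always admissible. If $j<n$, then $t\notin A_{j+1}+J_{j+1}$, so $d(t,A_n)\ge\theta\varepsilon_{j+1}\ge\rho\varepsilon_j$. In all cases, therefore,

$$d(s,R_{j,n})\ge d(t,A_n)\ge\rho\varepsilon_j .$$

By (4.5), $s\in S_j$. A point of $S_j'$ within $\rho\varepsilon_j/2$ of $s$ then gives $\Psi_n(t)\ge\rho\varepsilon_n/2$. Thus $\Psi_n$ satisfies (4.1) with $\rho/2$ in place of $r$.

If $P$ is the full set, put $\rho:=\min(r,1/2)$. Keep only the terms with $j=n$ in (4.6), letting $s$ run through a $\rho\varepsilon_n/2$-net of $[\rho\varepsilon_n,(1-\rho)\varepsilon_n]$ which has bounded cardinality and contains both endpoints. This gives the same estimates on $[0,1-\varepsilon_n]$. To treat the rest of $T$, include in the maximum the functions $-t$ and $t-1+\varepsilon_n$. ■

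**Lemma 4.5** *Let $m\ge0$. Suppose $P$ is the disjoint union of $P_0,\dots,P_m$, each of which is max-recognizable in a format $\mu$. Then $P$ is min-recognizable in the format $(m,\mu)$.*

**Proof** Let $\varphi_n^i$ recognize $P_i$ on a sufficiently large interval, with a common $r$. With $a_0:=t-a_1-\dots-a_m$ and $R$ large, set

$$\varphi_n(t):=(m+1)\min_{a\in[-R,R]^m}\max\big(0,\varphi_n^0(a_0),\dots,\varphi_n^m(a_m)\big).$$

The construction of Lemma 4.2, with $(t,a)$ as parameter, shows that these functions are the min-values of a bounded sequence of payoffs of format $(m,\mu)$. Truncation at $r\varepsilon_n$ commutes with minima and maxima. Hence (4.1) follows, with $(m+1)r$ in place of $r$, from the computation used for (4.4). ■

We can now assemble infinitely many scales in one game. This costs one derivative and one coordinate of the first move.

**Theorem 4.6** *Let $X_1,\dots,X_N$, $N\geq2$, be closed manifolds of dimensions $m_i\ge1$. Put $m_1':=m_1-1$, $m_i':=m_i$ for $i\ge2$, and*

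$$G:=\lceil m'_{N-1}/2\rceil\prod_{i=1}^{N-2}(m_i'+1).$$

*Suppose $G\ge3$, $k\geq 1$ and $k+1<Gm_N/2$. Then, for each $\eta\in(0,1)$, there is a $C^k$ payoff on $(0,1)\times X_1\times\dots\times X_N$ whose value* (1.1) *fails to be strictly differentiable on a set of measure at least $1-\eta$.*

**Proof** We use the preceding lemmas with $k+1$ in place of $k$. By Lemma 4.3, every set $P$ with $\lceil m'_{N-1}/2\rceil$ elements is min-recognizable in the format $(m'_{N-1},m_N)$. Applying Lemmas 4.4 and 4.5 alternately, we find that the full set is min-recognizable in the format $(m_1',\dots,m_N')$.

Let $g_n$ be corresponding payoffs on $T=[0,1]$, with min-values $\varphi_n$ and with $r\le1$. Write $A_n=\varepsilon_n\mathbb Z\cap[0,1)$. By the Arzelà-Ascoli theorem, there are $g$ and a subsequence $(n_\nu)$ such that $\|g_{n_\nu}-g\|_{C^k}\le2^{-\nu}$. The functions $\varphi_n$ are equi-Lipschitzian and vanish on $A_n$. Hence the min-value of $g$ is $0$.

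Let $s\in[0,1]$ be the remaining coordinate of the first move. With $\beta_\nu:=\eta r2^{-\nu-1}\varepsilon_{n_\nu}$, set

$$f:=g+\sum_{\nu\ge1}\chi_\nu(s)\Big(g_{n_\nu}-g-\beta_\nu+2^{1-\nu}\big(1-\chi_\nu(s)\big)\Big).$$

The series converges in $C^k$.

Fix $s\in I_\nu$ and write $\chi=\chi_\nu(s)$. The min-value of $(1-\chi)g+\chi g_{n_\nu}$ is at least $-\chi2^{-\nu}$, and also at least $\varphi_{n_\nu}-(1-\chi)2^{-\nu}$. Average these two bounds with weights $1-\chi$ and $\chi$. It follows that, for this $s$, the min-value of $f$ is at least $\chi(\varphi_{n_\nu}-\beta_\nu)$, with equality when $\chi$ is $0$ or $1$. Minimizing over $s$ and using (4.1), we obtain

$$v(t)=-\sup_\nu\big(\beta_\nu-d(t,A_{n_\nu})\big)_+ .$$

The open set $U:=\{t\in(0,1):v(t)<0\}$ is dense, and its measure is at most $\sum_\nu2\beta_\nu/\varepsilon_{n_\nu}\le\eta$. Near a point of $U$ only finitely many terms matter, so $v$ is piecewise affine there, with slopes $\pm1$.

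At a point of $(0,1)\setminus U$ the function $v$ attains its maximum, so a strict derivative would have to be $0$. This is incompatible with the slopes $\pm1$ found arbitrarily near that point. ■

Recall that, for given manifolds, $\kappa$ is the least $k\ge1$ such that the value of every $C^k$ payoff with one real parameter is strictly differentiable almost everywhere.

**Corollary 4.7** *If $\Pi':=(m_1+1)\cdots(m_{N-1}+1)>12$, then $\Pi/48\le\kappa\le3\Pi$. If $N\ge5$ and all $m_i=1$, then*

$$2^{N-4}-1\le\kappa\le3\cdot2^N.$$

**Proof** The upper bounds come from Theorem 3.2.

For $N\ge3$, the inequalities $m_1\ge(m_1+1)/2$ and $\lceil m/2\rceil\ge(m+1)/3$ give $G\ge\Pi'/6$. For $N=2$ we have $m_1\ge12$ and $G=\lfloor m_1/2\rfloor$, so the same bound holds. Thus $G\ge3$, and Theorem 4.6 yields

$$2\kappa\ge\kappa+1\ge Gm_N/2\ge\Pi/24 .$$

For scalar moves, $G=2^{N-3}$. ■

## 5 Two Rounds with an Arbitrary Index Set

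Let $X$ be a closed manifold of dimension $m$ and let $Y$ be any nonempty set. We consider

$$h(w,x):=\sup_{y\in Y}f(w,x,y),\qquad v(w):=\min_{x\in X}h(w,x)$$

under the following condition, which is of the type used in [7], [13].

(E) Each point of $W_0\times X$ has a neighborhood, convex in a product chart, on which the functions $f(\cdot,\cdot,y)$ and their derivatives are uniformly bounded, and the derivatives have a common nondecreasing modulus of continuity $\omega$.

We say that the derivatives are *equi-Lipschitzian* if these moduli can be taken linear.

Sard's theorem is now replaced by an elementary lemma. Its second case rests on the density argument of Bates [3]; see [12] for a related result on differences of convex functions.

**Lemma 5.1** *Let $A\subset\mathbb R^m$ be bounded and let $g:A\to\mathbb R$ satisfy*

$$|g(x)-g(x')|\le C|x-x'|\,\omega(2|x-x'|).$$

*If $m=1$, or if $m=2$ and $\omega$ is linear, then $g(A)$ is a null set.*

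**Proof** For $m=1$, cover $A$ by $O(1/r)$ intervals of length $r$. Then $g(A)$ has outer measure $O(\omega(2r))$, and we let $r\to0$.

For $m=2$, we may suppose that $A$ is compact and $|g(x)-g(x')|\le|x-x'|^2$. Then $g$ maps null sets to null sets. Fix an integer $p\ge2$. If $Q$ is a sufficiently small square of side $r$ centered at a density point of $A$, each of its $p^2$ equal subsquares meets $A$. Any two points of $A\cap Q$ are then joined by a chain in $A$ with at most $p$ steps, each of length at most $2\sqrt2\,r/p$. Hence $\operatorname{diam}g(A\cap Q)\le8r^2/p$.

By Vitali's theorem, almost all of $A$ is covered by disjoint squares of this kind lying in a fixed bounded set. So $g(A)$ has measure $O(1/p)$. ■

**Theorem 5.2** *Assume* (E). *Suppose that $m=1$, or that $m=2$ and the derivatives are equi-Lipschitzian. Then $v$ has property* (S). *It is therefore strictly differentiable generically when $W$ is Asplund, and almost everywhere when $W$ is finite dimensional.*

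**Proof** We use the sum norm on $W\times\mathbb R^m$. For $P,P'$ in a neighborhood as in (E) and $0<s<1$, each function $f(\cdot,\cdot,y)$, and hence $h$, satisfies

$$h(P+s(P'-P))\le(1-s)h(P)+sh(P')+s\|P'-P\|\,\omega(\|P'-P\|).$$

It follows that $h^\circ(P;P'-P)\le h(P')-h(P)+\|P'-P\|\,\omega(\|P'-P\|)$. Adding the symmetric inequality, we get

$$(\zeta-\zeta')(P'-P)\le2\|P'-P\|\,\omega(\|P'-P\|)\qquad\forall\zeta\in\partial h(P),\ \zeta'\in\partial h(P'). \tag{5.1}$$

Fix $u\in W$,  a unit vector $e$, and rational numbers $\alpha<\beta$. Let $E$ be the set of $(t,x)$ such that $\partial h(u+te,x)$ contains elements $(\xi_-,0)$ and $(\xi_+,0)$ with $\xi_-(e)<\alpha$ and $\xi_+(e)>\beta$. For nearby points $(t,x)$ and $(t',x')$ of $E$, (5.1) gives

$$(\beta-\alpha)|t-t'|\le2\delta\,\omega(\delta),\qquad\delta:=|t-t'|+|x-x'|.$$

Cover $E$ by countably many subsets so small that $4\omega(\delta)\le\beta-\alpha$ on each of them. On such a subset $|t-t'|\le|x-x'|$, so $t$ is a function of $x$ to which Lemma 5.1 applies. Hence the projection of $E$ on the $t$-axis is null.

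Let $t$ lie outside these projections for all $\alpha,\beta$, and suppose $v$ has a derivative $\tau$ along the line at $w=u+te$. This holds for almost every $t$. By Lemma 2.1(a) and the choice of $t$, every $\xi\in\Xi(w)$ satisfies $\xi(e)=\tau$. By Lemma 2.1(b), $v^\circ(w;\pm e)=\pm\tau$, which proves (S). ■

The next result shows that dimension three is excluded, and that in dimension two a Hölder modulus is not enough.

**Theorem 5.3** *Let $\varphi$ be any Lipschitzian function on $[0,1]$. In each of the following cases there are $Y$ and $f$ satisfying* (E) *such that $v=\varphi$ on $[0,1]$:*

(a) *$m=2$, and the moduli are Hölder with any prescribed exponent in $(0,1)$;*

(b) *$m\ge3$, and the derivatives are equi-Lipschitzian;*

(c) *$m\ge3$, $Y$ is a prescribed closed manifold of dimension $l>4k$, where $k\geq1$, and $f$ is of class $C^k$.*

**Proof** We may suppose $\operatorname{Lip}\varphi\le1$. In case (a), let $n=2$ and let $s-1$ be the prescribed exponent. Otherwise let $n=3$ and $s=2$. Since $n>s$, we can choose an integer $M\ge2$ with $\lambda:=M^{-n/s}\le1/(3M)$.

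Let $p$ be a bijection from $\{0,\dots,M^n-1\}$ onto the grid $M^{-1}\{0,\dots,M-1\}^n$. For a sequence $\sigma$ of digits in the first set, put

$$w_\sigma:=\sum_{j\ge1}\sigma_jM^{-nj},\qquad x_\sigma:=\sum_{j\ge1}\lambda^{j-1}p(\sigma_j).$$

If $\sigma$ and $\tau$ first differ at place $j$, then $|x_\sigma-x_\tau|\ge\lambda^{j-1}/(2M)$. Hence

$$|w_\sigma-w_\tau|\le(2M)^s|x_\sigma-x_\tau|^s. \tag{5.2}$$

Take a smooth map $\pi:X\to\mathbb R^n$ whose image contains the compact set $K$ of all the points $x_\sigma$. Let $Y$ consist of the triples $y=(z,\sigma,\theta)$ such that $z\in\pi(X)$, $x_\sigma$ is a nearest point to $z$ in $K$, and $\theta=\pm1$. Define

$$f(w,x,y):=\varphi(w_\sigma)+\theta(w-w_\sigma)-2(4M)^s|\pi(x)-z|^s .$$

Condition (E) holds with a modulus of order $t^{s-1}$.

Choosing $z=\pi(x)$ shows that $h(w,x)\ge\varphi(w)$ for $w\in[0,1]$. Conversely, write $w=w_\tau$ and take $x$ with $\pi(x)=x_\tau$. For every $y\in Y$ we have $|x_\sigma-x_\tau|\le2|x_\tau-z|$, so (5.2) yields $f(w,x,y)\le\varphi(w)$. This proves (a) and (b).

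In case (b), $f$ has the form

$$\theta w+c+\langle b,\pi(x)\rangle-32M^2|\pi(x)|^2,$$

where $(\theta,c,b)$ runs through a compact subset of $\{\pm1\}\times\mathbb R^4$. This set has exponent $4$, so Lemma 2.3 gives (c). ■

In particular, $v$ may be nowhere strictly differentiable. It suffices to take for $\varphi$ a primitive of the indicator function of a set which, like its complement, meets every interval in a set of positive measure.

We conclude with the order of $\kappa$ for two rounds in all dimensions.

**Corollary 5.4** *Let $N=2$, $m_1=m$ and $m_2=l$. If $m\le2$, then $\kappa\le m$ for every $l$. If $m\ge3$, then*

$$ml/48\le\kappa\le8ml.$$

**Proof** The first assertion follows from Theorem 5.2, and the upper bound from Theorem 3.2. The lower bound follows from Corollary 4.7 when $m\ge12$. When $3\le m\le11$, Theorem 5.3(c) gives $\kappa\ge l/4\geq ml/48$. ■
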